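# Planning and Execution when Incorrect Transitions Cannot Be Avoided

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot that plans on $n$ states with a model containing $k$ incorrect transitions can reach a goal in $n(k+1)$ steps, provided it can always route around the errors it has found. This is the guarantee of CMAX. We ask what $k$ errors cost when the route to the goal may depend on them. Fix the number of actions. If the model lets every move be undone, the cost remains $O(nk)$. If each action is only a bijection of the states, the answer is very different. Every algorithm, even a randomized one, needs $\Omega(n\min\{n,k^2/\log k\})$ steps. The logarithm is not an artifact: we give a deterministic polynomial-time algorithm that takes $O(nk^2\log\log k/\log k)$ steps, without resets and without knowing $k$. The optimal number of steps is thus determined up to a factor $O(\log\log k)$. The algorithm uses small cuts in the model to decide which transitions to test first.

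## I. Introduction

An inaccurate model can still be a good guide. Vemula, Oza, Bagnell and Likhachev [1] make this precise with CMAX, which penalizes each transition found to be incorrect and replans. With full planning, it reaches a goal within $n(k+1)$ steps, so each error costs at most one more path through the state space. The guarantee assumes that some path to a goal always avoids the errors found so far.

Suppose instead that the planned route is blocked, and the only way forward is a slip that the model does not predict. The robot must now search for errors. If the model lets every move be undone, as in a gridworld, this search turns out to be cheap. Systems with momentum lack this property. For example, in the double integrator $(x,v)\mapsto(x+v,v+a)$ on a discrete torus, a move generally cannot be undone in one step, although each action is a bijection.

A robot can always discard its model and try every transition, which takes $O(n^2)$ steps for a fixed number of actions. The question is how much a nearly correct model saves, and in particular whether the cost stays linear in $k$. We obtain the following answers for a fixed number of actions, at least three.

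| Model | Optimal worst-case number of steps |
|---|---|
| Every move can be undone | $\Theta(n\min\{n,k\})$ |
| Every action is a bijection | $n\min\{n,k^2/\log k\}$, up to a factor $O(\log\log k)$ |
| Arbitrary | $\Theta(n^2)$, already for $k=2$ |

The middle row is the main result, and the other two are simple comparisons. It shows that about $\sqrt{n\log n}$ errors can make a bijective model no more useful than having no model. It also shows that the model can be used to save a nearly logarithmic factor from the $\Omega(nk^2)$ barrier of deterministic exploration without a map (Section VI).

## II. Preliminaries

The environment has a finite state space $\mathbb S$, a finite action space $\mathbb A$, a nonempty goal set $\mathbb G$, and deterministic dynamics $f:\mathbb S\times\mathbb A\to\mathbb S$. Write $n=|\mathbb S|$ and $m=|\mathbb S||\mathbb A|$. We call a pair $(s,a)$ an *edge* with *tail* $s$. We count steps, which also bounds total cost when costs lie in $[0,1]$. Logarithms have base 2.

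We use one result on cuts. Fix distinct vertices $h,\omega$ of a directed multigraph. For an edge set $C$, let $D(C)$ be the set reachable from $h$ after deleting $C$. Call $C$ a *cut* if $\omega\notin D(C)$. A cut is *important* if it is inclusion-minimal and no cut $C'$ has $|C'|\le|C|$ and $D(C')\supsetneq D(C)$.

**Fact** ([2, 3]; see [4, Chapter 8] for directed graphs). *There are at most $4^b$ important cuts of size at most $b$. They can be listed in time $4^b$ times a polynomial in the size of the graph.*

## III. Problem Setup

The robot knows $\mathbb S,\mathbb A,\mathbb G$ and a model $\hat f$. It observes its state, learns $f$ only by acting, and has no resets. An edge $e$ has *model head* $\hat f(e)$ and *true head* $f(e)$. It is *incorrect* if these differ, and $\mathcal X$ is the set of incorrect edges. The number $k\ge|\mathcal X|$ is not given to our algorithms.

The robot stops on reaching a goal, so edges out of goals are never executed. We let the model assign them arbitrary heads and count them as correct. In place of the avoidance assumption of [1], we keep only that paper's standing requirement that the task remains feasible.

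**Assumption 1.** Under $f$, a goal is reachable from every state.

**Definition 1.** A model is *balanced* if its graph is strongly connected and every state is the model head of exactly $|\mathbb A|$ edges. A balanced model is *reversible* if there is an involution $e\mapsto\bar e$ on edges that exchanges tails and model heads.

A strongly connected model whose actions are bijections is balanced. These conditions concern only the known model, so they can be checked before execution.

## IV. Approach

A balanced model has an Euler tour. Following it would test every transition in $m$ steps, but each error throws the robot off the tour and breaks it into pieces. An error can also give access to a new part of every piece. Revisiting all pieces after every error costs about $k^2$ journeys. Our aim is to postpone most of the long ones.

### A. Maps and Runs

A *discovery* is the first execution of an incorrect edge, and its *landing state* is the true head of that edge. The *map* is the model with the discovered edges corrected.

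Fix an Euler tour of the model that starts and ends at the robot's initial state $r$, called *home*. Initially all edges are *pending*. The algorithms cross off only edges that they have executed. A *run* is a maximal block of consecutive pending edges of the tour, read as a linear sequence. Its *end* is the model head of its last edge. The end is either $r$ or the tail of an executed edge, so it has been visited.

### B. Warm Up: Reversible Models

In a reversible model, the robot can walk a run backwards. Access to one part of a run then gives access to all of it, and repeated visits are unnecessary.

**Theorem 1.** *For a reversible model, under Assumption 1, a deterministic algorithm reaches a goal within $m+(4k+1)n$ steps.*

The algorithm and proof are in Appendix A.

### C. Balanced Models

We first describe a *phase*, which is designed to last until $\kappa$ discoveries have been made. Each phase takes the current state as home and starts with a fresh map and tour. Discoveries are counted from the start of the phase. Let $\lambda$ be the largest power of two not exceeding $\max\{1,\frac1{16}\log\kappa\}$, and put $\eta=2n/\lambda$.

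For a state $h$ and a pending edge $e$, the *trip* $(h,e)$ has three parts:

1. a shortest map path from $h$ to the tail of $e$;
2. the run containing $e$, from $e$ to its end;
3. a shortest map path back to $h$.

Its *price* is the total length of parts 1 and 3, or infinity if either is missing.

If the trip finishes without a discovery, the edges of part 2 are crossed off. The run has then been *served*, and whatever remains of it keeps its identity.

A discovery aborts the trip and starts a *rescue*, which for now is any walk that ends at home. Every discovery, including one made during a rescue, crosses off the discovered edge. This *destroys* its run and creates at most two new runs. Undiscovered incorrect edges are always pending, and fewer than $2\kappa$ runs are created before the $\kappa$-th discovery.

The next definition selects a few runs to be served regardless of price.

**Definition 2.** Consider a past discovery with landing state $h$. Let $F$ be the set of edges pending just after it. Form a network from $F$, using model heads, and a new vertex $\omega$. For each current run, add an extra edge from the tail of its last edge to $\omega$.

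A *pocket* is a set $D\subseteq\mathbb S$ containing $h$ such that every state of $D$ is reachable from $h$ within $D$, and at most $4\lambda$ network edges leave $D$. A current run is *exposed* by the discovery if one of its edges has its tail in a pocket.

**Lemma 2.** *At any time, a discovery exposes at most $4\lambda\cdot4^{4\lambda}$ runs. They can be found in time polynomial in $m$ and $\kappa$.*

> **Algorithm 1: PHASE($\kappa$).** For rounds $t=0,1,2,\dots$:
>
> 1. Let the *hubs* be $r$ and the landing states of the last $\lambda$ discoveries (all discoveries, if there are fewer).
> 2. Give *allowance* $2n$ to every run exposed by one of these discoveries. Give every other run allowance $\rho_t=\eta\gcd(t,\lambda)$. Runs created during the round get allowance $2n$.
> 3. Call a trip from a hub *affordable* if its price is at most the allowance of its run. While some run not yet served in this round has an affordable trip, choose such a run. Among its affordable trips $(h,e)$, attempt one whose edge $e$ is earliest in the run.

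Between discoveries the map is fixed, and trips from the same hub are made consecutively. The robot moves between hubs along shortest paths of executed edges. Such paths exist: a completed trip is a closed walk, and an aborted trip with its rescue leads from a hub to home. So whenever no trip or rescue is in progress, the visited states are strongly connected by executed edges.

**Lemma 3.** *Whatever walks the rescues follow, PHASE($\kappa$) completes only $O(\kappa)$ rounds before it makes its $\kappa$-th discovery or reaches a goal.*

This lemma is the core of the argument. If the next useful error stays hidden for many rounds, it lies in no pocket. More than $\lambda$ runs then gain a better way back to the region being explored, and each run can gain only a limited amount in total. Since $\rho_t$ averages $O(n\log(2\lambda)/\lambda)$, a bound on rounds gives the saving we want.

It remains to implement rescues and to guess $\kappa$. The robot calls REACH($\mathbb G$), defined as follows.

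> **Algorithm 2: REACH($Z$).** The call, with all its subcalls, ends as soon as the robot is in $Z$.
>
> 1. For $\kappa=1,2,4,\dots$, run PHASE($\kappa$). Interrupt it, with all its subcalls, once $\kappa$ distinct incorrect edges have been executed since this call of REACH began.
> 2. To perform a rescue, let $Z'$ consist of $Z$ and all states visited during this call up to and including the latest visit to home. Call REACH($Z'$). Then walk home along a shortest path of edges executed during this call.

**Theorem 4.** *Let the model be balanced, let Assumption 1 hold, and let $k\ge\max\{4,|\mathcal X|\}$. Then REACH($\mathbb G$) reaches a goal within*
$$O\!\left(m\,k^2\,\frac{\log\log k}{\log k}\right)$$
*steps, using polynomial computation per step.*

Lemmas 2 and 3 and Theorem 4 are proved in Appendices B, C and D.

Repeatedly walking to a nearest unexecuted edge and executing it reaches a goal within $nm$ steps. Switching to this strategy after $nm$ steps caps either upper bound at $2nm$. One can also run CMAX first and switch only when its assumption fails, which preserves its guarantee whenever it applies.

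## V. Lower Bounds

**Theorem 5.** *For all $n\ge4$ and $k\ge4$, there is a balanced model with $n$ states and two actions, both bijections, with the following property. For every randomized algorithm, some environment satisfying Assumption 1 with $|\mathcal X|\le k$ forces*
$$\Omega\!\left(n\min\{n,\ k^2/\log k\}\right)$$
*expected steps.*

The environment has about $k/\log k$ layers. In each, the robot must guess one of about $k$ exits, and every wrong guess sends it through a long corridor. Balance forces the model to contain shortcuts past the corridor, but $O(\log k)$ errors per layer remove them.

**Proposition 6.** *In the same sense, reversible models with three actions can require $\Omega(n\min\{n,k\})$ steps. Strongly connected models with two actions can require $\Omega(n^2)$ steps with only two incorrect edges.*

Both are proved in Appendix E. Adding self-loop actions extends them to larger action spaces.

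## VI. Related Work

The setting and the bound $n(k+1)$ come from [1], which builds on Jiang's work on imperfect models in the episodic setting [5]. CMAX++ [6] can use incorrect transitions, and guarantees $n^3$ steps when the model never overestimates the optimal cost-to-go. We do not assume this optimism. Hard instances in which a wrong action returns the robot to the start go back at least to Koenig and Simmons [7]. Exploration with other kinds of predictions is studied in [8, 9].

The closest results concern exploring a strongly connected directed graph without a map. They are stated in terms of the deficiency $d$, the number of edges that must be added to make the graph Eulerian. An environment with $k$ errors relative to a balanced model has $d\le k$. Deng and Papadimitriou [10] report a deterministic lower bound of $\Omega(d^2m)$ steps, due to Koutsoupias. They also prove a lower bound of $\Omega(d/\log d)$ on the randomized competitive ratio, which has the same logarithmic loss as Theorem 5. Albers and Henzinger [11] achieve $d^{O(\log d)}m$ steps, and Fleischer and Trippen [12] achieve competitive ratio $O(d^8)$. Covering the edges by few walks, as our runs do, is a standard device in this literature. Theorem 5 shows that nearly quadratic hardness persists when all but $k$ edges are revealed in advance. Theorem 4 is $o(k^2m)$, so it cannot follow from a deterministic map-free bound in terms of $d$ and $m$. Important cuts are due to Marx [2], and the bound $4^b$ is implicit in Chen, Liu and Lu [3].

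## VII. Discussion and Conclusion

The linear dependence on model errors in the CMAX guarantee survives without the avoidance assumption when the model is reversible. For bijective models it fails, and the dependence is $k^2/\log k$ up to a factor $O(\log\log k)$, until the trivial bound takes over.

We have not closed that last factor. It arises from the $O(\log\lambda)$ scales of allowance in Algorithm 1. Our algorithms also store the outcomes of incorrect transitions and plan over the whole model. They therefore correspond to the full-planning guarantee of [1], and do not meet its limit of constant computation per step.

## References

[1] A. Vemula, Y. Oza, J. A. Bagnell, M. Likhachev. Planning and execution using inaccurate models with provable guarantees. RSS, 2020. arXiv:2003.04394.

[2] D. Marx. Parameterized graph separation problems. *Theoretical Computer Science* 351, 2006.

[3] J. Chen, Y. Liu, S. Lu. An improved parameterized algorithm for the minimum node multiway cut problem. *Algorithmica* 55, 2009.

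[4] M. Cygan et al. *Parameterized Algorithms*. Springer, 2015.

[5] N. Jiang. PAC reinforcement learning with an imperfect model. AAAI, 2018.

[6] A. Vemula, J. A. Bagnell, M. Likhachev. CMAX++: Leveraging experience in planning and execution using inaccurate models. AAAI, 2021. arXiv:2009.09942.

[7] S. Koenig, R. Simmons. Complexity analysis of real-time reinforcement learning. AAAI, 1993.

[8] F. Eberle, A. Lindermayr, N. Megow, L. Nölke, J. Schlöter. Robustification of online graph exploration methods. arXiv:2112.05422.

[9] S. Banerjee, V. Cohen-Addad, A. Gupta, Z. Li. Graph searching with predictions. arXiv:2212.14220.

[10] X. Deng, C. Papadimitriou. Exploring an unknown graph. *Journal of Graph Theory* 32, 1999.

[11] S. Albers, M. Henzinger. Exploring unknown environments. *SIAM Journal on Computing* 29, 2000.

[12] R. Fleischer, G. Trippen. Exploring an unknown graph efficiently. ESA, 2005.

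## Appendix

### A. Proof of Theorem 1

Keep the pending edges partitioned into *segments* of consecutive tour edges, starting with the whole tour. Repeatedly choose a segment whose start is reachable from the robot in the map. Walk there by a shortest path and follow the segment, crossing off its edges as they are executed. Abandon the attempt at any discovery. When $e$ is discovered, cross it off, splitting its segment. If $\bar e$ is pending, cut it out as a segment of its own.

A suitable segment always exists. Take a true path from the robot to a goal. Consider its first pending edge, or an edge out of the goal if there is none. This edge is pending, and its tail is reachable in the map. In a segment with more than one edge, no edge has a discovered reverse, so the segment can be walked backwards in the map. Hence the start of that edge's segment is reachable.

A discovery increases the number of segments by at most three, and a completed attempt removes one. At least one segment always remains. There are therefore at most $4k+1$ attempts. Each approach takes fewer than $n$ steps, and following segments takes at most $m$ steps in total. ∎

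### B. Proof of Lemma 2

If $C'$ is a cut of size at most $4\lambda$, then $D(C')$ is a pocket. Let $D$ be an inclusion-maximal pocket, and let $C$ be the set of edges leaving it, so that $D(C)=D$. If a proper subset of $C$ were a cut, it would give a larger pocket. So would a cut $C'$ with $|C'|\le|C|$ and $D(C')\supsetneq D$. Thus $C$ is important. By the Fact, there are at most $4^{4\lambda}=O(\sqrt\kappa)$ maximal pockets, and they can be listed in polynomial time.

Suppose a current run has an edge with tail in $D$. Follow the run from there to the tail of its last edge, and then take its extra edge to $\omega$. This walk lies in the network, so it uses an edge of $C$. Different runs give edge-disjoint walks, so there are at most $4\lambda$ such runs. Every pocket lies in a maximal one, and the bound follows. ∎

### C. Proof of Lemma 3

Suppose rounds $0,\dots,T-1$ have been completed, with fewer than $\kappa$ discoveries and without reaching a goal. We show $T=O(\kappa)$. Call round $t$ *full* if $\lambda$ divides $t$. In a full round all allowances are $2n$.

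**1. Births.** An edge is *reliable* at a given time if it is correct or has been discovered. From then on the map is right about it. A state is *born* when it first becomes reachable from $r$ along reliable edges. Its *rank* is the number of states born strictly earlier. These notions are used only in the analysis.

Births occur at the start of the phase and at discoveries. Every visited state has been born. Rank never increases along a correct edge whose tail has been born.

**Claim 1.** *An edge $e$ is not pending at the end of round $t$ in each of these cases.*

* *(a) Its run is destroyed during the round, at a time when its tail has been born.*
* *(b) At the start of the round, its tail has been born and its run has allowance $2n$.*
* *(c) At the start of the round, there are reliable paths from a hub $h$ to its tail, and from the end of its run to $h$, of total length at most $\rho_t$.*

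*Proof.* Suppose $e$ is still pending, in run $R$. First suppose that $R$ was created in this round, or that (b) holds. Then $R$ has allowance $2n$, and the tail of $e$ has been born throughout the life of $R$ in this round. The end of $R$ is visited and so can reach $r$. Hence $(r,e)$ is affordable whenever a trip is chosen.

Otherwise (c) holds, and the end of $R$ is unchanged until $R$ is served. Until then $(h,e)$ is affordable.

In either case the round cannot finish without serving $R$, and the serving trip starts at or before $e$. This crosses off $e$, a contradiction. ∎

**2. Stages.** At the end of round $T-1$, some pending edge $e^*$ has a born tail. To see this, take a true path from $r$ to a goal. Choose its first unreliable edge, or an edge out of the goal if there is none.

If the tail of $e^*$ was born at a discovery, pass to the edge discovered then, and repeat. In chronological order, this gives edges $e_1,\dots,e_J,e_{J+1}=e^*$ with $J<\kappa$. For $1\le j\le J$, let $\tau_j$ be the time just after $e_j$ is discovered, and let $h_j$ be its landing state. Let $\tau_0$ be the start of the phase and $\tau_{J+1}$ the end of round $T-1$. The tail of $e_{j+1}$ is born at $\tau_j$.

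For $j\ge1$, there is a reliable path $P_j$ from $h_j$ to the tail of $e_{j+1}$ whose states are all born at $\tau_j$. Indeed, a simple reliable path from $r$ to that tail must use $e_j$, and cannot afterwards meet a state born earlier. The edges of $P_j$ have not been executed by $\tau_j$, so they are pending and correct.

*Stage $j$* is the interval from $\tau_j$ to $\tau_{j+1}$. Let $d_j$ be the number of whole rounds inside it. At both ends of each such round, $e_{j+1}$ is pending and its tail has been born. By Claim 1(b), none of these rounds is full. In particular, $d_0=0$ and $d_j<\lambda$. Every other round contains a discovery, so
$$T\le\kappa+\sum_j d_j. \tag{1}$$

**3. Calm blocks.** Divide the rounds into *blocks* of $\lambda$, each beginning with a full round. The *window* of a block consists of it and its two neighbours. A block is *calm* if its window lies within the completed rounds and contains fewer than $\lambda$ discoveries and at most $\eta$ births.

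Each discovery or birth belongs to at most three windows. So at most $3+3\kappa/\lambda+3\lambda/2$ blocks are not calm. The whole rounds of a stage lie in the block where it starts. Stages starting in blocks that are not calm therefore contribute $O(\kappa+\lambda^2)=O(\kappa)$ to (1). Stages with $d_j<8$ contribute at most $7\kappa$.

Call the remaining stages *long*. We may assume that one exists, so $\lambda\ge16$. For a long stage $j$, define:

* $N_j$, the number of states born by the end of the window of its starting block;
* $F_j$, the set of edges pending at $\tau_j$;
* $W_j$, the edges of $F_j$ whose tails are reachable from $h_j$ along correct edges of $F_j$.

The tails of $W_j$ have been born by $\tau_j$. We use four consequences.

* **(W1)** There are at most $\eta$ such tails, and each has rank at least $N_j-\eta$. Indeed, they are born in the window. Otherwise the preceding block's full round would have crossed off their edges.
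* **(W2)** Fewer than $\lambda$ edges of $W_j$ are incorrect. All of them are discovered by the end of the next block's full round, by Claim 1(b).
* **(W3)** In every round of the window that starts after $\tau_j$, the discovery of $e_j$ is among the last $\lambda$. In particular, $h_j$ is a hub.
* **(W4)** An edge of $W_j$ that is pending at a round boundary after $\tau_j$ is still in the run that contained it at $\tau_j$. This follows from Claim 1(a).

**4. Levels.** Let $j\ge1$, and let $R$ be a run existing at $\tau_j$. Its *level* $\ell_j(R)$ is the largest $L$ such that, at $\tau_j$, a reliable path from the end of $R$ to $h_j$ uses only states of rank at least $L$. Some reliable path exists, because the robot has visited the end and is now at $h_j$. Levels lie in $[0,n]$.

While $R$ exists, $\ell_j(R)$ is nondecreasing in $j$. A later end of $R$ leads to an earlier end along the crossed-off suffix. That suffix consists of correct edges, so its ranks are at least the rank of the earlier end. Also, for $j'>j$, the walk $P_j,e_{j+1},\dots,P_{j'-1},e_{j'}$ leads from $h_j$ to $h_{j'}$. It is reliable at $\tau_{j'}$, and its ranks are at least the rank of $h_j$. Attaching these two walks to a path that attains $\ell_j(R)$ proves monotonicity.

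**Claim 2.** *Let stage $j$ be long, and let $R$ exist at $\tau_j$. Suppose round $t$ lies in the window, starts after $\tau_j$, and satisfies*
$$\rho_t\ge N_j-\ell_j(R)+\eta.$$
*Then no edge of $W_j$ that belonged to $R$ at $\tau_j$ is pending after round $t$.*

*Proof.* If such an edge is pending when round $t$ starts, it is still in $R$ by (W4). By (W1), a reliable path of length at most $\eta$ leads from $h_j$ to its tail. As above, the current end of $R$ has a reliable path to $h_j$ through born states of rank at least $\ell_j(R)$. There are at most $N_j-\ell_j(R)$ such states. Apply (W3) and Claim 1(c). ∎

**5. A long stage charges many runs.** For a long stage $j$, consider the real interval
$$I_j=[\,N_j-d_j\eta/2+\eta,\ N_j-\eta\,].$$
Since $d_j\ge8$, its length is at least $d_j\eta/4$.

Fix $L\in I_j$, and take all runs as they are at $\tau_j$. The *targets* are the tail of $e_{j+1}$ and the ends of the runs with $\ell_j(R)\ge L$. Let $D_{j,L}$ be the set of states on walks from $h_j$ to a target that use only correct edges of $F_j$. It contains all states of $P_j$. Every edge of $F_j$ with tail in $D_{j,L}$ belongs to $W_j$.

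Say that $R$ is *charged at $(j,L)$* if $\ell_j(R)<L$ and some edge of $R$ has its tail in $D_{j,L}$.

**Claim 3.** *For every long stage $j$ and every $L\in I_j$, more than $\lambda$ runs are charged at $(j,L)$.*

*Proof.* Suppose at most $\lambda$ are charged, and write $D=D_{j,L}$. The largest power of two not exceeding $d_j-1$ is at least $d_j/2$ and divides $\lambda$. One of the first $d_j-1$ whole rounds of the stage has an index $t$ divisible by it. Hence
$$\rho_t\ge d_j\eta/2\ge N_j-L+\eta,$$
and round $t+1$ also lies inside the stage.

Consider the network of Definition 2 for the discovery of $e_j$, at the start of round $t+1$. Three kinds of edge leave $D$.

*Incorrect edges of $F_j$.* There are at most $\lambda$, by (W2).

*Correct edges of $F_j$.* The head of such an edge cannot reach a target along correct edges of $F_j$, since it would then lie in $D$. Therefore it cannot reach $D$ along such edges either. Follow the edge's run, as it was at $\tau_j$, until the first incorrect edge or the end of the run. Different leaving edges stop at different incorrect edges or finish different runs, because this stretch never re-enters $D$. An incorrect edge reached in this way lies in $W_j$. If the end is reached, it is not a target, so the run is charged. This gives at most $2\lambda$ edges.

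*Extra edges to $\omega$.* Such an edge comes from a current run whose last edge lies in $W_j$ and is pending after round $t$. By (W4), the run existed at $\tau_j$. By Claim 2, its level was less than $L$, so it is charged. This gives at most $\lambda$ edges.

Thus at most $4\lambda$ edges leave $D$. Every state of $D$ is reachable from $h_j$ within $D$, so $D$ is a pocket. It contains the tail of $e_{j+1}$. By (W3), the run of $e_{j+1}$ gets allowance $2n$ in round $t+1$. Claim 1(b) then crosses off $e_{j+1}$ in a round lying inside the stage, a contradiction. ∎

**6. A run is charged little in total.** Let $c_j(R)$ be the measure of the set of $L\in I_j$ at which $R$ is charged. This set is a finite union of intervals. Put $c_j(R)=0$ if $R$ does not exist at $\tau_j$.

**Claim 4.** *For every run $R$, we have $\sum_{j\text{ long}}c_j(R)\le10n$.*

*Proof.* We first show that a charge leads to a gain in level. Suppose $R$ is charged at $(j,L)$ through an edge $e$ with tail $u\in D_{j,L}$. Suppose also that $j'>j$, that $R$ exists at $\tau_{j'}$, and that $e$ has been crossed off by then. We claim that
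$$\ell_{j'}(R)\ge L. \tag{2}$$
Since $R$ has not been destroyed, $e$ was removed as part of a suffix. So the new end leads to $u$ along correct edges. From $u$, correct edges of $W_j$ lead to a target. The target is either the tail of $e_{j+1}$ or has a reliable path to $h_j$ with ranks at least $L$. In both cases we continue to $h_{j'}$ as in Step 4. By (W1) and $L\le N_j-\eta$, every rank on this walk is at least $L$. This proves (2).

Now group the long stages with $c_j(R)>0$ into batches. Take the earliest ungrouped stage $j$, and put $N=N_j$ and $\beta=N-\ell_j(R)$. Since $R$ is charged, $\beta>\eta$. Let $t$ be the first round starting after $\tau_j$ with $\rho_t\ge\beta+\eta$. Since $\beta+\eta\le2n$, it comes no later than the next block's full round. The batch consists of the ungrouped stages that start before round $t$ does. They start in the same block, so they share the value $N$.

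Let $L^*$ be the supremum of the levels $L$ at which $R$ is charged in this batch, and put $G=L^*-\ell_j(R)$. For a stage $i$ in the batch, every charged $L$ satisfies
$$\beta-G\ \le\ N-L\ \le\ \min\{\beta,\ d_i\eta\},$$
by monotonicity of levels and the definition of $I_i$. Since $0\le G\le\beta$, it follows that
$$c_i(R)\le G\min\{1,\ d_i\eta/\beta\}.$$

The least power of two that is at least $(\beta+\eta)/\eta$ is smaller than $4\beta/\eta$. Hence fewer than $4\beta/\eta$ whole rounds lie between $\tau_j$ and round $t$. Every stage of the batch except the last ends before round $t$ starts. These stages contribute at most $4G$, and the last contributes at most $G$. The batch total is at most $5G$.

By Claim 2 and monotonicity, all edges witnessing charges in the batch are crossed off by the end of round $t$. By (2), the level of $R$ is at least $L^*$ at every stage starting after that round, as long as $R$ exists. The next batch begins after round $t$ starts, and its first stage contains a whole round. So the batch after that begins after round $t$ ends.

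The intervals $(\ell_j(R),L^*)\subseteq[0,n]$ are therefore disjoint among odd-numbered batches, and also among even-numbered batches. Thus $\sum G\le2n$, which proves the claim. ∎

By Claim 3, each long stage satisfies $\sum_Rc_j(R)\ge\lambda d_j\eta/4=nd_j/2$. There are fewer than $2\kappa$ runs, so Claim 4 gives
$$\sum_{j\text{ long}}d_j\le40\kappa.$$
Together with (1) and Step 3, this proves $T=O(\kappa)$. ∎

### D. Proof of Theorem 4

Put $\psi(x)=x^2\log\log(x+4)/\log(x+4)$.

**One phase.** PHASE($\kappa$) is interrupted no later than its $\kappa$-th discovery, so it starts $O(\kappa)$ rounds by Lemma 3. We count its steps outside recursive calls.

* Over one block, $\gcd(t,\lambda)$ has average $1+\frac12\log\lambda$. Each run is served at most once per round. Completed trips made with allowance $\rho_t$ therefore have total price $O(n\kappa^2\log(2\lambda)/\lambda)$.
* By Lemma 2, each round has $O(\lambda^2\sqrt\kappa)=O(\kappa/\lambda)$ exposed runs. Their completed trips have total price $O(n\kappa^2/\lambda)$.
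* Completed trips for runs in their round of creation have total price $O(n\kappa)$.
* The middle parts of completed trips take at most $m$ steps in total.
* Aborted trips, a final unfinished trip, and the walks home after recursive calls take $O(m\kappa)$ steps.
* There are $O(\lambda)$ moves between hubs per round or discovery, taking $O(n\kappa\lambda)$ steps.

The total is $O(m\psi(\kappa))$.

**The recursion.** Fix any finite prefix of the execution. For a call $C$ of REACH, let $x(C)$ be the number of distinct incorrect edges executed during it, including in its subcalls.

Let $C'$ be a child call made during PHASE($\kappa$) of $C$. Then $\kappa\ge2$, because PHASE(1) is interrupted at its first discovery. The child executes edges only at states outside its set $Z'$. So it executes no edge that was executed in $C$ before the latest visit to home. That visit is no earlier than the start of the phase, and no earlier than the end of any previous child.

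It follows that different children execute disjoint sets of incorrect edges. The set for $C'$ is also disjoint from the $\kappa/2$ incorrect edges executed before the phase. Hence $x(C')+\kappa/2\le\min\{\kappa,x(C)\}$, which gives $x(C')\le x(C)/2$. The calls at recursion depth $i$ therefore satisfy
$$x(C)\le k/2^i,\qquad \sum_Cx(C)\le k.$$

A call with $x(C)=0$ takes $O(m)$ steps and has no children. A call with $x(C)=x\ge1$ runs only phases with $\kappa\le2x$ and has $O(x)$ children. Its own steps, together with those of its children that execute no incorrect edge, number $O(m\psi(x))$.

For $1\le x\le k$ we have $\psi(x)/x=O\big(\sqrt{x/k}\;\psi(k)/k\big)$. So depth $i$ contributes $O(2^{-i/2}m\psi(k))$ steps. Summing over $i$ bounds every finite prefix by $O(m\psi(k))$ steps.

By Lemmas 2 and 3, the computation between steps is polynomial. The outer call ends only at a goal, so a goal is reached within the stated bound. ∎

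### E. Proofs of Theorem 5 and Proposition 6

**Parameters.** If $\min\{n,k^2/\log k\}$ is bounded by a constant, a directed cycle with self-loops gives the required $\Omega(n)$ bound. Otherwise, after decreasing $k$ if necessary, we may assume that $k$ is large and $k^2/\log k\le n$. Choose a power of two $w$ with $k/4<w\le k/2$, and set
$$p=\left\lfloor\frac{k}{4(\log w+2)}\right\rfloor,\qquad q=n-1-p(w-1).$$
Then $pw\le n/8$, so $q\ge n/2$.

**The model.** Take $p$ layers. Each is a complete binary tree with $w-1$ states, directed away from its root. Each of its $w/2$ leaves has two outgoing edges, called *exits*.

To reach in-degree two, the root needs two more incoming edges and every other state needs one. A layer thus needs exactly $w$ incoming edges. Supply these for layer $i-1$ with the exits of layer $i$, in any fixed way. Supply them for layer $p$ with the exits of layer 1.

Subdivide one exit of layer 1 by states $c_1,\dots,c_q,g$, and give each of these a self-loop. The start is $c_1$ and the goal is $g$.

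The graph is weakly connected, with all in-degrees and out-degrees equal to two, so it is strongly connected. A 2-regular bipartite multigraph splits into two perfect matchings. The edges can therefore be labelled by two actions so that each action is a bijection.

**The environment.** Choose a *secret* exit $z_i$ of each layer, uniformly and independently. The *secret path* of layer $i$ is the tree path from its root to the tail of $z_i$. Change the model as follows.

1. The forward edge of $c_q$ leads to the root of layer 1.
2. For $i<p$, the exit $z_i$ leads to the root of layer $i+1$. The exit $z_p$ leads to $g$.
3. Every non-secret exit of layer 1 leads to $c_1$.
4. For $i\ge2$, a non-secret exit of layer $i$ leads to $c_1$ if its model head is on the secret path of layer $i-1$.

A secret path has $\log w$ states, and in the model it receives $\log w+1$ exits. Hence
$$|\mathcal X|\le1+w+p(\log w+2)\le k.$$

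After a non-secret exit, the robot is either at $c_1$ or in the layer below, off its secret path. In the latter case its next exit is again non-secret. By induction, it must pass through all of $c_1,\dots,c_q$ before returning to any secret path. Every tree state can reach a non-secret exit, and every $c_i$ can reach $g$ along the secret paths. So Assumption 1 holds.

**The bound.** Fix the algorithm's random choices and $z_1,\dots,z_{i-1}$. Until $z_i$ is executed, the robot stays in the corridor and in layers $1,\dots,i$. Its observations agree with those it would make if every exit of layer $i$ were non-secret. The order in which it first tries these exits therefore does not depend on $z_i$. Either the algorithm fails to finish with positive probability, or it tries at least $(w-1)/2$ wrong exits in expectation.

Each wrong try forces at least $q$ steps before the next try in layer $i$. These steps occur before the first execution of $z_i$ and, for $i>1$, after the first execution of $z_{i-1}$. They are thus distinct for different layers. The expected total is at least
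$$pq(w-1)/2=\Omega(nk^2/\log k).$$
Some fixed choice of secrets attains this expectation, which proves Theorem 5. ∎

**Proposition 6, reversible models.** Take a two-way corridor of length $\Theta(n)$. Attach the goal at the start of the corridor. At the other end, attach a two-way binary tree with $w=\Theta(\min\{n,k\})$ leaves, where $w<k$. Pad with self-loops to three actions.

In the environment, the edge into the goal becomes a self-loop. One designated self-loop at each leaf leads to the start of the corridor, except that a uniformly random one leads to the goal. There are $w+1\le k$ incorrect edges, and Assumption 1 holds. As above, the robot makes $\Omega(w)$ wrong tries in expectation, and each costs $\Omega(n)$ steps.

**Proposition 6, arbitrary models.** Take a one-way corridor of length $\Theta(n)$, padded with self-loops. Its last state has one edge to the goal and one to the root of a directed binary tree with $\Theta(n)$ exits. In the model, all exits and both edges out of the goal lead to the start of the corridor.

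In the environment, the edge into the goal leads to the start instead, and one uniformly random exit leads to the goal. There are two incorrect edges, and Assumption 1 holds. The same argument gives $\Omega(n^2)$ expected steps. ∎
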